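# What a Best-Possible Strategy Can Earn: Distribution-Free Management of Durable Inventory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Wagner's distribution-free model of profit maximization, the best-possible performance ratio for a durable product is attained by never holding stock. We ask how much more a strategy can earn while keeping that guarantee on every demand sequence. Fixed ordering costs are zero, and the other parameters are either constant over a known finite horizon or geometrically discounted. We characterize the strategies that meet a given guarantee. For i.i.d. demand with finite variance, we give the largest expected gain over holding no stock in closed form, up to an additive constant independent of the horizon.

Three further results concern $N$ undiscounted periods. With lost sales, almost surely positive i.i.d. demand, and a fixed positive additive constant in the guarantee, the largest gain is $N^{\alpha+o(1)}$, where $\alpha$ is the newsvendor critical fractile. With backlogging and i.i.d. demand, a fraction at least $\ln(1+R)/R$ of the unconstrained gain is retained asymptotically, where $R$ is holding plus shortage cost divided by the margin; this bound is sharp. With lost sales, a positive additive constant, and arbitrary demand, we compare the slack left in the guarantee with that of the best capped base-stock strategy in hindsight. The optimal competitive ratio is $\frac{\alpha^{1/(1-\alpha)}}{1-\alpha}\ln N+O(1)$.

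*Key words:* inventory theory; distribution-free; performance ratio; competitive analysis; base-stock policies

## 1. Introduction

We study a firm that orders a single durable product in each period before seeing that period's demand. Wagner [15] measures its strategy by the *performance ratio*, the smallest $\rho$ such that

$$-Z(\mathbf d)\le(\rho-1)Z^*(\mathbf d)+\beta\qquad\text{for all }\mathbf d\ge\mathbf 0 .$$

Here $Z$ is the firm's profit, $Z^*$ is the profit of a clairvoyant, and $\beta$ is a constant. For backlogged demand without fixed costs, his best-possible strategy only fills past orders and never holds stock. He proposes durable products with lost sales as a subject for further study. A companion paper [16] treats cost minimization.

A strategy that never holds stock is unattractive when customers keep arriving, but it need not be the only best-possible strategy. This leads to our question: *among all strategies with the best-possible performance ratio, how much can be earned?* If $\beta$ may grow linearly with the horizon, every base-stock policy qualifies. We therefore keep $\beta$ as an explicit parameter. We next review related work and then describe our answers.

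Combining a competitive guarantee with good performance on easier inputs has been studied for other online problems. Andrew et al. [1] show that the two goals can conflict, and Daniely and Mansour [4] reconcile them for metrical task systems. Harada et al. [7] use the unspent part of a competitive bound as a budget for learning in TCP acknowledgment. There, any relaxation of the optimal deterministic ratio permits sublinear regret. Wu et al. [17] use a similar budget for bandits, and Li et al. [12] reserve part of one for the future cost of current actions. We borrow this budget viewpoint.

In inventory theory, Huh and Rusmevichientong [9] learn the optimal base-stock level under i.i.d. demand. Hihat et al. [8] and Pineci and Xu [14] obtain sublinear regret beyond the i.i.d. case, assuming bounded order levels and a condition that prevents demand from dying out. We impose neither restriction on the sequences for which our guarantee must hold. The rule "order up to a target, or as far as capital allows" is familiar from the cash-constrained models of Chao et al. [2] and Katehakis et al. [10]. Our constraint differs because a unit must be covered for all of its possible future holding costs. Finally, our use of a hindsight benchmark is in the spirit of Cover [3]. The corresponding strategy and lower bound use the threat-based principle of El-Yaniv et al. [6]; see also Dawid et al. [5].

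### 1.1. Contributions

We assume zero fixed costs and constant or geometrically discounted parameters. We first reduce the guarantee to one upper bound on the stock level in each period (Lemma 2.2). For i.i.d. demand with finite variance, we then determine the largest expected gain over holding no stock. The formula holds for every $\rho$ and $\beta$ that permit stocking, with an error bounded uniformly in the horizon, the discount factor, and $\beta$ (Theorem 3.1). A strategy that does not know the distribution nearly attains it (Theorem 3.2).

The formula separates models that the performance ratio cannot distinguish. Let $r,c,h,s$ be the unit revenue and the unit ordering, holding, and shortage costs. All three models below have the best-possible ratio $1+s/(r-c)$. The table assumes that ratio, a fixed $\beta>0$, $N$ undiscounted periods, and almost surely positive i.i.d. demand with finite variance. In each row, $g^*>0$ is that model's gain per period when no guarantee is required.

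| Model | Largest expected gain |
|---|---|
| Perishable, lost sales | $g^*N-O(1)$ |
| Durable, backlogging | $(\Phi+o(1))g^*N$, where $\frac{\ln(1+R)}{R}\le\Phi<1$ and $R=\frac{s+h}{r-c}$ |
| Durable, lost sales | $N^{\alpha+o(1)}$, where $\alpha=\frac{r-c+s}{r-c+s+h}$ |

In the last row the critical fractile appears as a growth exponent. In both durable models, every finite performance ratio with fixed $\beta$ costs a positive fraction of the gain, in contrast with [7].

Our last result makes no assumption on demand. For lost sales without discounting and $\beta>0$, we find, up to an additive constant, the optimal competitive ratio against the best capped base-stock strategy in hindsight (Theorem 4.1). Randomization does not improve it. We are not aware of earlier results on these questions.

**Outline of this paper.** In §2 we derive the models and characterize the guarantee. Section 3 treats random demand, §4 treats arbitrary demand, and §5 lists open problems. Two proofs appear in the appendices.

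## 2. Preliminaries

### 2.1. Notation

We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. Constants in $O(\cdot)$ may depend on $r,c,h,s,\rho$ and on the demand distribution, if there is one. They do not depend on $N$, $\delta$, or $\beta$ unless we say so.

### 2.2. Model derivation

**Assumption 2.1.** Fixed ordering costs are zero. The parameters in period $i$ are $rw_i,cw_i,hw_i,sw_i$, where $w_i=\delta^{i-1}$, $0<\delta\le1$, $c,h,s>0$, and $m=r-c>0$.

**Assumption 2.2.** The online player knows these parameters and a bound $N\le\infty$ on the number of periods. The effective horizon $T=\sum_{i=1}^N w_i$ is finite.

The case $N=\infty$, $\delta<1$ is the discounted cost structure of [15, §4.4] and requires no knowledge of the horizon.

Let $I_i$ be the inventory at the end of period $i$, with $I_0=0$. Knowing $d_1,\dots,d_{i-1}$, the player orders up to a level $y_i\ge I_{i-1}$. Put $v_i=\min\{y_i,d_i\}$ and $\bar h=h+(1-\delta)c$.

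**2.2.1. Durable products with lost sales.** Here $I_i=(y_i-d_i)^+$. The profit in period $i$ is $w_i[rv_i-c(y_i-I_{i-1})-hI_i-s(d_i-v_i)]$. Summation by parts gives the profit of the first $n$ periods:

$$Z_n=\sum_{i=1}^n w_i\big[(m+s)v_i-\bar hI_i-sd_i\big]-cw_{n+1}I_n. \tag{1}$$

**2.2.2. Durable products with backlogging.** This is Model (3) of [15]. Here $I_i=y_i-d_i$, and revenue is collected on the $d_i+I_{i-1}^--I_i^-$ units delivered in period $i$. The costs are $w_i[c(y_i-I_{i-1})+hI_i^++sI_i^-]$. Hence

$$Z_n=\sum_{i=1}^n w_i\big[md_i-\bar hI_i^+-(s+(1-\delta)m)I_i^-\big]-w_{n+1}(cI_n^++mI_n^-). \tag{2}$$

### 2.3. Online and offline problems

By (1) and (2), the offline optimum in both models is $Z_n^*=m\sum_{i\le n}w_id_i$. For $\beta\ge0$, define the *slack*

$$W_n=\beta+Z_n+(\rho-1)Z_n^*.$$

A strategy is *safe* for $(\rho,\beta)$ if $W_n\ge0$ for all $n\le N$ and all $\mathbf d\ge\mathbf 0$. For a randomized strategy we require this only in expectation, for each fixed $\mathbf d$. The *gain* of a strategy is its profit minus that of the no-stock strategy $y_i\equiv0$.

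**Lemma 2.1.** *For every safe strategy there is a deterministic strategy with nonnegative levels whose profit is at least the expected profit of the first, for every $n$ and $\mathbf d$.*

*Proof of Lemma 2.1.* Under backlogging, replacing each $y_i$ by $y_i^+$ preserves feasibility, leaves $I_i^+$ unchanged, and does not increase $I_i^-$. By (2), profit does not fall.

Next replace each level by its expectation over the strategy's random choices. This is finite, since otherwise the expected profit would be $-\infty$. The constraints $y_{i+1}\ge(y_i-d_i)^+$ are convex, and (1) and (2) are concave in the levels. Jensen's inequality completes the proof. □

From now on, strategies are deterministic and have nonnegative levels. Letting $d_1\to\infty$ in $W_1$ shows that safety requires

$$\rho\ge\rho^*:=1+s/m.$$

The no-stock strategy is safe for $(\rho^*,0)$, so $\rho^*$ is the best-possible ratio. We use this direct calculation instead of the bounds in [15, §4], whose lower bounds can exceed $\rho^*$ when $h$ is large.

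Fix $\rho\ge\rho^*$. Let $\mathbf 1_B$ equal one under backlogging and zero under lost sales, and define

$$u=m+s-\delta m\mathbf 1_B,\qquad \lambda=(\rho-\rho^*)m+\delta m\mathbf 1_B,\qquad \kappa=\frac{u+\bar h}{\bar h},\qquad \alpha=1-\frac1\kappa .$$

Thus $\alpha=u/(u+\bar h)$ is the critical fractile. The one-period gain is

$$g(y,d)=u\min\{y,d\}-\bar h(y-d)^+=\bar h\big(\kappa\min\{y,d\}-y\big).$$

Define the *capital* and the *liability per unit* in period $i$ by

$$C_i=\beta+\sum_{t<i}w_t\big[g(y_t,d_t)+\lambda d_t\big],\qquad L_i=cw_i+h\sum_{t=i}^Nw_t .$$

The liability is the cost of buying a unit that never sells. We have $L_1=c+hT$ and $L_i-L_{i+1}=\bar hw_i$. Both (1) and (2) now read

$$W_n=C_{n+1}-w_{n+1}\big[c(y_n-d_n)^++m\mathbf 1_B(d_n-y_n)^+\big]. \tag{3}$$

Finally, put

$$x_i=C_i/L_i,\qquad P_i=C_i-L_iy_i,\qquad \eta_i=\bar hw_i/L_{i+1}.$$

**Lemma 2.2.** *A strategy is safe if and only if $y_i\le x_i$ in every period, after every history. Moreover:*

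(a) *$P_n\le W_n\le C_{n+1}$.*

(b) *If demand is zero from period $i$ on, then $W_N\le P_i$, where $W_\infty$ means $\limsup_n W_n$.*

(c) *$x_{i+1}=x_i+\eta_i\xi_i$, where*
$$\xi_i=x_i+\frac{g(y_i,d_i)+\lambda d_i}{\bar h}=(x_i-y_i)+\kappa v_i+\frac{\lambda d_i}{\bar h}.$$

*Proof of Lemma 2.2.* The upper bound in (a) follows from (3). Since $\lambda w_n\ge m\mathbf 1_Bw_{n+1}$, (3) also gives $W_n\ge C_n-(c+h)w_ny_n\ge P_n$.

In (b), all later levels are at least $y_i$. Therefore
$$W_n\le C_i-y_i\Big(cw_i+h\sum_{t=i}^nw_t\Big)\qquad(n\ge i),$$
and we let $n\to N$.

Parts (a) and (b) show that safety is equivalent to $P_i\ge0$ for all $i$ and all histories. Part (c) follows from the definition of $C_{i+1}$ and $L_i=L_{i+1}+\bar hw_i$. □

By (c), $x_i$ never decreases under a safe strategy. For any nonnegative, nondecreasing targets $S_i$ chosen online, the levels $y_i=\min\{S_i,x_i\}$ are thus nondecreasing, feasible, and safe. When $S_i\equiv S$, we call this the *capped strategy* with cap $S$.

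**Remark 2.1.** It is argued in [15, §4.3] that positive inventory precludes a finite ratio. Lemma 2.2 confirms this for first-period stock when $\beta=0$, which is the example given there. The argument for (b) confirms it in all periods when $T=\infty$. Under Assumption 2.2, however, a backlogging firm can hold stock once it has seen any demand, even with $\rho=\rho^*$ and $\beta=0$.

## 3. Durable products with random demand

In this section the demands are independent copies of $D\ge0$, with mean $\mu>0$ and finite variance. Safety is still required on every sequence. Let $V$ be the supremum of the expected gain at time $N$ over safe strategies, which may depend on the law of $D$. For $N=\infty$ we take the upper limit over $n$. We assume $\beta+\lambda>0$, since otherwise no stock is safe.

### 3.1. General analysis

Let $\bar F(z)=\Pr(D>z)$ and $\ell(z)=\mathbb E\min\{z,D\}$. The newsvendor level is $y^*=\min\{y\ge0:\kappa\bar F(y)\le1\}$, and its expected gain is $g^*=\mathbb Eg(y^*,D)$. Define

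$$\gamma(x)=\max_{0\le y\le x}\mathbb Eg(y,D)=\bar h\int_0^x(\kappa\bar F(z)-1)^+dz,\qquad f(x)=x+\frac{\gamma(x)+\lambda\mu}{\bar h},$$

$$\psi(x)=f(x)\exp\left(\int_x^{\infty}\frac{(\kappa\bar F(z)-1)^+}{f(z)}\,dz\right),\qquad \Psi=L_1\,\psi(\beta/L_1).$$

When $\lambda=0$, we use $\psi$ only for $x>0$. The main result of this section is the following formula, which we prove through two lemmas.

**Theorem 3.1.** *In both durable models,*
$$V=\Psi-\beta-\lambda\mu T+O(1),$$
*uniformly in $N$, $\delta$, and $\beta$. The capped strategy with cap $y^*$ earns $V-O(1)$.*

We first record properties of $\psi$. Almost everywhere, $f'=\max\{1,\kappa\bar F\}$, so

$$\psi'=\frac{\psi}{f},\qquad \psi''=-\psi'\,\frac{(\kappa\bar F-1)^+}{f}. \tag{4}$$

Thus $\psi$ is continuously differentiable and concave, $\psi'\ge1$, and $\psi(x)\ge f(x)\ge x$. For $x\ge y^*$ it is affine with slope one.

Write $\mathbb E_i$ for expectation given $d_1,\dots,d_{i-1}$. For a safe strategy, set

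$$M_i=L_i\psi(x_i),\qquad \Delta_i=\gamma(x_i)-\mathbb E_i\,g(y_i,d_i)\ge0.$$

Then $M_1=\Psi$ and $\mathbb E_i\xi_i=f(x_i)-\Delta_i/\bar h$.

**Lemma 3.1.** *Under every safe strategy, $M_i$ is a supermartingale, and $\mathbb EW_n\le\Psi$ for all $n\le N$.*

*Proof of Lemma 3.1.* By concavity and (4),
$$\mathbb E_iM_{i+1}\le L_{i+1}\big[\psi(x_i)+\eta_i\psi'(x_i)f(x_i)\big]=L_{i+1}(1+\eta_i)\psi(x_i)=M_i.$$
Also $W_n\le C_{n+1}\le M_{n+1}$. □

The next lemma shows that this bound loses only a constant, apart from the effect of the terms $\Delta_i$. Its proof is in Appendix A.

**Lemma 3.2.** *There is a deterministic finite index $j\le N$, with $L_j=O(1)$ and with $L_j\ge2h$ if $j>1$, such that every safe strategy satisfies*
$$\mathbb EC_j\ge\Psi-2\Lambda-O(1),\qquad \Lambda=\mathbb E\sum_{i<j}w_i\psi'(x_i)\Delta_i .$$
*On any path on which all levels are at most $y^*$, we have $W_n\ge C_j-O(1)$ for $j\le n\le N$.*

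*Proof of Theorem 3.1.* By (3), the no-stock strategy has expected final slack $\beta+\lambda\mu T+O(1)$. The gain of a strategy is the difference between its slack and this one. Lemma 3.1 gives the upper bound. The capped strategy with cap $y^*$ has $\Delta_i=0$, so Lemma 3.2 gives the lower bound. □

Knowledge of the distribution has little value here. The following result is proved in Appendix B.

**Theorem 3.2.** *Let $T\ge4$. There is a safe strategy that observes past demands, does not depend on the law of $D$, and has expected gain at least*
$$V-O\big(1+\Psi\,T^{-1/2}\ln^{3/2}T\big).$$

### 3.2. Lost sales: The critical fractile as an exponent

With lost sales and $\rho=\rho^*$, we have $\lambda=0$. Put $p=\Pr(D>0)$. If $p\le1-\alpha$, then $y^*=0$ and stocking is useless even without a guarantee.

**Theorem 3.3.** *Consider lost sales with $\delta=1$, $\rho=\rho^*$, and fixed $\beta>0$. Suppose $p>1-\alpha$, and put $\tau=(1-\alpha)/p$. As $N\to\infty$,*
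$$V=N^{1-\tau+o(1)}.$$
*In particular, $V=N^{\alpha+o(1)}$ when $p=1$. If $\mathbb E[\ln^+(1/D);\,D>0]<\infty$, then*
$$V\sim\kappa\,\ell(y^*)\Big(\frac{\beta}{y^*}\Big)^{\tau}(hN)^{1-\tau}\exp\left(-\int_0^{y^*}\Big(\frac1{\kappa\ell(z)}-\frac\tau z\Big)dz\right),$$
*and the integral is finite.*

*Proof of Theorem 3.3.* On $(0,y^*]$ we have $f=\kappa\ell$. For large $N$, $x_1=\beta/L_1<y^*$. Integrating $\psi'/\psi=1/f$ from $x_1$ to $y^*$ gives

$$\Psi=L_1\,\kappa\ell(y^*)\Big(\frac{x_1}{y^*}\Big)^\tau\exp\left(-\int_{x_1}^{y^*}\Big(\frac1{\kappa\ell(z)}-\frac\tau z\Big)dz\right).$$

Since $\ell(z)/z\uparrow p$ as $z\downarrow0$, the integrand is nonnegative and is $o(1/z)$. The first claim follows from $L_1\sim hN$ and Theorem 3.1.

Since $\kappa\ell(z)\ge z$ on this interval, the integrand is at most
$$\frac{pz-\ell(z)}{pz^2}=\frac{\mathbb E[(z-D)^+;\,D>0]}{pz^2}.$$
The integral of this bound over $(0,y^*)$ is at most $p^{-1}\mathbb E[\ln^+(y^*/D);D>0]$. This proves the second claim. □

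**Remark 3.1.** The power law does not depend on independence. Keep lost sales and $\rho=\rho^*$, and allow any $\delta$. For constant demand $d$ and $0<\beta\le dL_1$, the formula reduces to
$$\Psi=\kappa\,\beta^{1-\alpha}(dL_1)^\alpha .$$
On any sequence bounded above by $d$, we have $\xi_i\le f(x_i)$, so the proof of Lemma 3.1 bounds every safe strategy's slack by this value. On any sequence bounded below by $d$, the cap $d$ attains this value up to $O(1)$, because it sells out in every period.

### 3.3. Backlogging and relaxed guarantees

We now take $\lambda>0$. This covers backlogging for all $\rho\ge\rho^*$ and lost sales for $\rho>\rho^*$. By (3), when $\delta=1$ the largest expected gain without any guarantee is $g^*N+O(1)$.

**Theorem 3.4.** *Let $\delta=1$, $\lambda>0$, and $g^*>0$, and fix $\beta\ge0$. As $N\to\infty$,*
$$\frac{V}{g^*N}\to\Phi=\frac{\lambda\mu}{g^*}(e^J-1),\qquad J=\int_0^{y^*}\frac{(u+h)\bar F(z)-h}{(u+h)\ell(z)+\lambda\mu}\,dz .$$
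*With $R=(u+h)/\lambda$,*
$$\frac{\ln(1+R)}{R}\le\Phi<1,$$
*and the lower bound is the infimum of $\Phi$ over demand distributions. For backlogging at $\rho=\rho^*$, we have $R=(s+h)/(r-c)$.*

*Proof of Theorem 3.4.* We have $\Psi/N\to h\psi(0)=\lambda\mu e^J$, so Theorem 3.1 gives the limit. Moreover,
$$J=\int_0^{y^*}\frac{\gamma'(z)\,dz}{hz+\gamma(z)+\lambda\mu}<\ln\Big(1+\frac{g^*}{\lambda\mu}\Big),$$
which proves $\Phi<1$.

For the lower bound, substitute $t=\ell(z)$. Set $\Pi(t)=u+h-h/\bar F(z)$ for $z<y^*$, and $\Pi(t)=0$ for $\ell(y^*)\le t\le\mu$. The function $\Pi$ is nonincreasing and has integral $g^*$. Chebyshev's integral inequality for two nonincreasing functions gives

$$J=\int_0^\mu\frac{\Pi(t)\,dt}{(u+h)t+\lambda\mu}\ \ge\ \frac{g^*}{\mu}\int_0^\mu\frac{dt}{(u+h)t+\lambda\mu}=\frac{g^*\ln(1+R)}{\mu(u+h)}.$$

Now use $e^J-1\ge J$.

If $D\in\{0,1\}$, then $\Pi$ is constant on $[0,\mu)$ and Chebyshev's inequality is an equality. As $\Pr(D=1)\downarrow1/\kappa$, we have $J\to0$, so the bound is sharp. □

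For example, let $s+h$ be one quarter of the margin. A backlogging firm can then asymptotically keep more than 89% of the value of stocking, with the best-possible ratio and $\beta=0$.

In the settings of Theorems 3.3 and 3.4, $\Psi=O(V)$ for fixed $\beta$ as $N\to\infty$. Hence the strategy of Theorem 3.2 earns $(1-o(1))V$ in both.

### 3.4. Comparison with perishable products

Consider the perishable lost-sales model of [15, §3], with $\delta=1$ and zero fixed costs. Set $u=m+s$, and replace $\bar h$ by $c+h$ in the definitions of $g$, $\kappa$, $y^*$, and $g^*$. At $\rho=\rho^*$ the slack is $W_n=C_{n+1}=\beta+\sum_{i\le n}g(y_i,d_i)$. The following is a standard proportional-betting argument in the style of Kelly [11].

**Proposition 3.1.** *If $\beta>0$ and $g^*>0$, some safe strategy in this model has expected gain at least $g^*N-O(1/\beta)$.*

*Proof of Proposition 3.1.* Let $k=\max\{u,c+h\}$, $\gamma_0=g^*/y^*$, and $\pi=\gamma_0/(4k^2)$. Order $y_i=\min\{y^*,\pi C_i\}$. Then $|g(y_i,d_i)|\le ky_i\le C_i/4$, so the strategy is safe. Concavity gives $\mathbb E_ig(y_i,d_i)\ge\gamma_0y_i$.

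Using $(1+t)^{-1}\le1-t+2t^2$ for $t\ge-1/2$, we obtain
$$\mathbb E_i\,C_{i+1}^{-1}\le C_i^{-1}-\frac{\gamma_0y_i}{2C_i^2}.$$
Whenever $y_i<y^*$, the subtracted term is at least $\gamma_0\pi^2/(2y^*)$. The expected number of such periods is therefore $O(1/\beta)$, and each loses at most $g^*$ in expectation. □

## 4. Durable products with arbitrary demand

We now drop all assumptions on demand. Throughout this section sales are lost, $\delta=1$, $\rho=\rho^*$, and $\beta>0$. Thus
$$L_i=c+h(N-i+1),\qquad \eta_i=h/L_{i+1}.$$

The final slack $W_N$ equals $\beta$ plus the gain, and it is nonnegative for safe strategies. A classical competitive ratio therefore makes sense for it, although not for profit itself.

Let $W_N(S)$ be the final slack of the capped strategy with cap $S$. By Theorem 3.1, this family contains a nearly optimal safe strategy for every i.i.d. law of finite variance. Call a safe strategy *$\Gamma$-competitive* if
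$$W_N\ge\frac1\Gamma\sup_{S\ge0}W_N(S)\qquad\text{for every }\mathbf d\ge\mathbf 0,$$
with the left side taken in expectation if the strategy is randomized.

**Theorem 4.1.** *The optimal competitive ratio, for deterministic or randomized safe strategies, is*
$$\kappa\alpha^\kappa\ln N+O(1)=\frac{\alpha^{1/(1-\alpha)}}{1-\alpha}\ln N+O(1).$$
*The error term depends only on $r,c,h,s$.*

The theorem follows from Lemmas 2.1, 4.2, and 4.3.

### 4.1. The best cap in hindsight

For any strategy, the definitions give

$$P_{i+1}=P_i+\kappa hv_i-L_{i+1}(y_{i+1}-y_i),\qquad W_N=P_N+(u+h+c)v_N. \tag{5}$$

Let $X_i$ be the levels of the strategy that always stocks to the limit:
$$X_1=\beta/L_1,\qquad X_{i+1}=X_i+\kappa\eta_i\min\{X_i,d_i\}.$$
Set $X_0=0$. The strategy with cap $S$ follows $X_i$ until it reaches $S$ and then stays at $S$. Its levels are thus $\min\{S,X_i\}$.

Write $P_i(S)$ for its value of $P_i$. Then $P_i(0)=\beta$, and $P_i(S)=0$ for $S\ge X_i$. For $X_{j-1}<S\le X_j$ with $j\le i$,

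$$P_i(S)=L_j(X_j-S)+\kappa h\sum_{t=j}^{i-1}\min\{S,d_t\}. \tag{6}$$

The function $P_i(S)$ is continuous in $S$ and nondecreasing in $i$. Its maximum $P_i^*$ over $S$ is known at the start of period $i$.

For $1\le i<N$, let $\sigma_iX_i$ be a cap that maximizes $P_{i+1}(\cdot)$, and define

$$\theta_i=\min\Big\{1,\frac{d_i}{X_i}\Big\},\qquad b_i=\frac{\kappa\eta_iX_i}{X_{i+1}},\qquad a_i=b_i\theta_i=1-\frac{X_i}{X_{i+1}},\qquad \chi_i=a_i(1-\theta_i).$$

Note that $a_i\le\min\{1,\ \kappa\eta_i,\ \ln(X_{i+1}/X_i)\}$. The quantity $\chi_i$ is positive only when $0<d_i<X_i$.

The next lemma shows that, up to a small error, the best cap exceeds $\alpha^\kappa X_i$ only after such intermediate demands. Those same demands favor a player who stocks less than $X_i$.

**Lemma 4.1.** *Let $\omega=\alpha^\kappa$ and $k_1=\kappa+\kappa^2/\alpha$. Then $\sigma_i\le1$ and*
$$\sigma_i\le\omega+k_1\eta_i+\sum_{t\le i:\ X_t>\omega X_i}\chi_t .$$

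*Proof of Lemma 4.1.* Put $S=\sigma_iX_i$. We may assume $\sigma_i>\omega$. Since $P_{i+1}(S)\ge\beta>0$, there is a $j\le i+1$ with $X_{j-1}<S\le X_j$.

Let $\mathcal T=\{t:j\le t\le i,\ d_t\ge S\}$. The left derivative of $P_{i+1}$ at its maximizer is nonnegative. By (6),
$$h|\mathcal T|\ge L_j/\kappa.$$
In particular $j\le i$, so $\sigma_i\le1$.

For $t\in\mathcal T$ we have $\theta_t\ge S/X_t\ge\sigma_i$. Therefore $a_t\ge b_t-\chi_t/\sigma_i$. Also,
$$b_t\ge\frac{\kappa h}{L_{t+1}+\kappa h}\ge\kappa\ln\frac{L_t+\kappa h}{L_{t+1}+\kappa h}.$$
The last expression increases with $t$. Its sum over $\mathcal T$ is thus at least its sum over the first $|\mathcal T|$ periods starting at $j$. Using $L_j-h|\mathcal T|\le\alpha L_j$ and $h/L_j\le\eta_i$, we get

$$\sum_{t\in\mathcal T}b_t\ge\kappa\ln\frac{L_j+\kappa h}{\alpha L_j+\kappa h}\ge\ln\frac1\omega-\frac{\kappa^2}{\alpha}\eta_i .$$

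On the other hand,
$$\sum_{t\in\mathcal T}a_t\le\ln\frac{X_{i+1}}{X_j}\le\ln\frac1{\sigma_i}+\kappa\eta_i.$$
Combining these bounds gives
$$\ln\frac{\sigma_i}{\omega}\le k_1\eta_i+\frac1{\sigma_i}\sum_{t=j}^i\chi_t .$$
Multiply by $\sigma_i\le1$ and use $\sigma_i-\omega\le\sigma_i\ln(\sigma_i/\omega)$. Every $t\ge j$ has $X_t\ge S>\omega X_i$, which completes the proof. □

### 4.2. An online strategy

Our strategy stocks as much as it can while securing a $1/\Gamma$ share of $P_i^*$:

$$y_i=\frac{C_i-P_i^*/\Gamma}{L_i}. \tag{7}$$

To specify $\Gamma$, put
$$k_2=1+\ln(1/\omega),\qquad H=\kappa\omega(1+\ln N)+2\kappa k_1+k_2,\qquad \Gamma=H+4(1+k_2)+1 .$$

**Lemma 4.2.** *Strategy (7) is feasible, safe, and $\Gamma$-competitive.*

*Proof of Lemma 4.2.* By construction, $P_i=P_i^*/\Gamma>0$. Let $\phi_i=y_i/X_i$, so that $\phi_1=1-1/\Gamma$. The main task is to show that $\phi_i\ge1/\Gamma$ for all $i$.

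Apply (5) to the strategy with cap $\sigma_iX_i$, whose levels are nondecreasing. This gives
$$0\le P_{i+1}^*-P_i^*\le\kappa hX_i\min\{\sigma_i,\theta_i\}.$$
Applying (5) to (7) gives
$$y_{i+1}=y_i+\kappa\eta_i\min\{y_i,d_i\}-\frac{P_{i+1}^*-P_i^*}{\Gamma L_{i+1}}. \tag{8}$$
By induction, $y_i\le X_i$. Whenever $\phi_i\ge0$, dividing (8) by $X_{i+1}$ yields
$$\phi_{i+1}-\phi_i\ge b_i\Big[\min\{\phi_i,\theta_i\}-\phi_i\theta_i-\frac{\min\{\sigma_i,\theta_i\}}{\Gamma}\Big].$$

For $\phi,\theta\in[0,1]$, the quantity $\min\{\phi,\theta\}-\phi\theta$ lies between $\phi(1-\phi)\theta(1-\theta)$ and $\theta(1-\theta)$. We obtain

$$\phi_{i+1}-\phi_i\ge-\frac1\Gamma,\qquad \phi_{i+1}-\phi_i\ge\phi_i(1-\phi_i)\chi_i-\frac{\sigma_ia_i+\chi_i}{\Gamma}. \tag{9}$$

We next bound the sum of $\sigma_ia_i$ over an interval $i_0\le i<i_1\le N$. For every $t$,

$$\sum_{i\ge t:\ \omega X_i<X_t}a_i\le k_2. \tag{10}$$

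Indeed, the indices in (10) are consecutive. The last term is at most one, and the others sum to at most $\ln(1/\omega)$.

By (10) and $\sigma_i\le1$, the periods of the interval with $\omega X_i<X_{i_0}$ contribute at most $k_2$. For the other periods we use Lemma 4.1, whose sum then contains only indices $t>i_0$. By (10), each $\chi_t$ receives total weight at most $k_2$. Finally, $\eta_i\le1/(N-i)$ implies
$$\sum_{i<N}a_i\le\kappa(1+\ln N),\qquad \sum_{i<N}a_i\eta_i\le2\kappa.$$
Altogether,

$$\sum_{i=i_0}^{i_1-1}(\sigma_ia_i+\chi_i)\le H+(1+k_2)\sum_{i=i_0}^{i_1-1}\chi_i. \tag{11}$$

Let $\epsilon=2(1+k_2)/\Gamma$, so that $1/\Gamma<\epsilon<1/2$. Suppose that $i_1$ is the first period with $\phi_{i_1}<\epsilon$. Let $i_0-1$ be the last earlier period in which $\phi$ exceeds $1-\epsilon$. Such a period exists because $\phi_1>1-\epsilon$.

For $i_0\le i<i_1$ we have $\phi_i(1-\phi_i)\ge\epsilon/2=(1+k_2)/\Gamma$. By (9) and (11),
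$$\phi_{i_1}\ge\phi_{i_0}-\frac H\Gamma>1-\epsilon-\frac{H+1}\Gamma=\epsilon,$$
a contradiction. Hence $\phi_i\ge\epsilon>1/\Gamma$ throughout.

It follows that $\min\{y_i,d_i\}\ge\min\{X_i,d_i\}/\Gamma$. By (8) the levels are nondecreasing, so they are feasible. They are safe because $P_i>0$. For every cap $S$, (5) now gives
$$W_N\ge\frac{P_N(S)+(u+h+c)\min\{X_N,d_N\}}{\Gamma}\ge\frac{W_N(S)}\Gamma .\qquad□$$

### 4.3. A matching lower bound

**Lemma 4.3.** *Every $\Gamma$-competitive safe strategy has $\Gamma\ge\kappa\alpha^\kappa\ln N-O(1)$.*

*Proof of Lemma 4.3.* Let $\bar d=X_1\prod_{t<N}(1+\kappa\eta_t)$. For $k\le N$, let $\mathbf d^{(k)}$ equal $\bar d$ before period $k$ and zero from period $k$ on.

Evaluate $C_k$, $y_k$, $P_k$, and $X_k$ along the constant sequence $\bar d$. They have the same values in period $k$ along $\mathbf d^{(k)}$. By Lemma 2.2(b), $W_N(\mathbf d^{(k)})\le P_k$.

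Put $\bar C_k=L_kX_k$. Then $\bar C_1=C_1$ and $\bar C_{k+1}=\bar C_k(1+u/L_k)$, while
$$C_{k+1}\le C_k+uy_k=C_k\Big(1+\frac u{L_k}\Big)-\frac u{L_k}P_k .$$
Divide by $\bar C_{k+1}$, sum over $k$, and use $C_{N+1}\ge0$ to get

$$\sum_{k=1}^N\frac u{L_k+u}\cdot\frac{P_k}{\bar C_k}\le1. \tag{12}$$

Now take $k$ with $L_k\le\alpha L_1$. Choose $j<k$ with $L_k/\alpha\le L_j<L_k/\alpha+h$. By (5) and (6), the cap $X_j$ has final slack $\kappa(L_j-L_k)X_j\ge L_kX_j/\alpha$ on $\mathbf d^{(k)}$.

Since $1+\kappa\eta_t\le(1+\eta_t)^\kappa=(L_t/L_{t+1})^\kappa$, we have
$$\frac{X_j}{X_k}\ge\Big(\frac{L_k}{L_j}\Big)^\kappa\ge\alpha^\kappa\Big(1-\frac{\kappa h}{L_k}\Big).$$
Competitiveness therefore requires $\Gamma P_k/\bar C_k\ge\alpha^{\kappa-1}(1-\kappa h/L_k)$. All terms in (12) are nonnegative, so

$$\Gamma\ge\alpha^{\kappa-1}\sum_{k:\,L_k\le\alpha L_1}\frac u{L_k+u}\Big(1-\frac{\kappa h}{L_k}\Big)=\alpha^{\kappa-1}\frac uh\ln N-O(1).$$

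The result follows from $u/h=\kappa\alpha$. □

## 5. Future research

We mention three directions. First, our reduction to deterministic strategies uses concavity, which fails when fixed ordering costs are positive. Randomization may matter in that case.

Second, Theorem 3.2 uses observed demands. Under lost sales, it would be useful to learn from sales alone. The safety constraint is no obstacle to this at $\rho=\rho^*$, because it then depends only on sales.

Third, positive lead times make orders irreversible before they reach the shelf. We do not know the resulting exponent in the lost-sales model.

## Appendix A. Proof of Lemma 3.2

Let $\nu=\max\{\kappa^2,\mathbb ED^2/\mu^2\}$, $B=\kappa\nu$, and $\psi^*=f(y^*)$. We have $h\le\bar h\le h+c$ and $\kappa\le1+(m+s)/h$. Markov's inequality gives $y^*\le\kappa\mu$. Hence $B$, $y^*$, and $\psi^*$ are $O(1)$.

Let $j$ be the first index $i\le N$ with $L_{i+1}<2B\bar h$, or let $j=N$ if there is none. Such an index exists when $N=\infty$. Then $L_j=O(1)$. For $i<j$,

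$$L_{i+1}\ge2B\bar h\ge 2h,\qquad \eta_i\le\frac{w_i}{2B}. \tag{13}$$

Since $0\le\xi_i\le\kappa x_i+\lambda d_i/\bar h$ and $f(x)\ge x+\lambda\mu/\bar h$, Minkowski's inequality gives $\mathbb E_i\xi_i^2\le\nu f(x_i)^2$.

Write
$$\psi_i=\psi(x_i),\qquad \psi_i'=\psi'(x_i),\qquad \zeta_i=\psi_{i+1}-\psi_i\ge0,\qquad e_i=\mathbf 1\{x_i<y^*\}.$$
By (4), $-\psi''(z)\le e_i\kappa\psi_i'/f(x_i)$ for almost every $z\ge x_i$. Taylor's formula and concavity give, respectively,

$$\mathbb E_i\zeta_i\ge\eta_i\psi_i-\frac{\eta_i\psi_i'\Delta_i}{\bar h}-\frac B2\eta_i^2\psi_ie_i,\qquad \mathbb E_i\zeta_i^2\le\nu\eta_i^2\psi_i^2 . \tag{14}$$

Multiply the first inequality by $L_{i+1}$ and sum over $i<j$. Since $L_{i+1}\eta_i=\bar hw_i\le\bar h$, we obtain

$$\mathbb EM_j\ge\Psi-\Lambda-\frac{B\bar h}2Q,\qquad Q=\mathbb E\sum_{i<j}\eta_i\psi_ie_i. \tag{15}$$

We now bound $Q$. If $y^*=0$, then $Q=0$. Otherwise $\psi^*=\psi(y^*)>0$, and on every path
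$$\sum_{i<j}e_i\min\{\zeta_i,\psi^*\}\le2\psi^*.$$
This holds because the periods with $e_i=1$ form an initial segment, and the increments before the last of them sum to at most $\psi^*$.

We use $\min\{\zeta,\psi^*\}\ge\zeta-\zeta^2/(4\psi^*)$. When $e_i=1$ we have $\psi_i\le\psi^*$, so (13) and (14) give
$$\mathbb E_i\min\{\zeta_i,\psi^*\}\ge\frac{\eta_i\psi_i}2-\frac{w_i\psi_i'\Delta_i}{2B\bar h}.$$
Summing gives $Q\le4\psi^*+\Lambda/(B\bar h)$. By (15), $\mathbb EM_j\ge\Psi-2\Lambda-O(1)$.

The function $\psi(x)-x$ is nondecreasing and is constant from $y^*$ on. Hence

$$M_i-C_i\le L_i\psi^*\qquad\text{for all }i. \tag{16}$$

Taking $i=j$ proves the first claim.

Finally, suppose that all levels are at most $y^*$. Then $C_{i+1}\ge C_i-(L_i-L_{i+1})y^*$. By Lemma 2.2(a), for $n\ge j$,
$$W_n\ge C_n-L_ny^*\ge C_j-L_jy^*.\qquad□$$

## Appendix B. Proof of Theorem 3.2

Let $\hat F_k(y)$ be the fraction of the first $k$ demands that exceed $y$. Put $\epsilon_0=1$ and $\epsilon_k=\sqrt{\ln(kT^2)/k}$ for $k\ge1$. Define the targets

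$$S_1=0,\qquad S_{k+1}=\max\Big\{S_k,\ \min\{y\ge0:\hat F_k(y)\le1/\kappa+\epsilon_k\}\Big\},$$

and order up to $y_i=\min\{S_i,x_i\}$. The targets are nondecreasing, so this strategy is feasible and safe on every sequence.

The Dvoretzky–Kiefer–Wolfowitz inequality, in Massart's form [13], states that
$$\Pr\Big(\sup_y|\hat F_k(y)-\bar F(y)|>\epsilon\Big)\le2e^{-2k\epsilon^2}.$$
Let $\mathcal G$ be the event that this supremum is at most $\epsilon_k$ for every $k\ge1$. Then $\Pr(\mathcal G^c)\le4/T^4$.

On $\mathcal G$, we have $S_i\le y^*$ and $\bar F(S_i)\le1/\kappa+2\epsilon_{i-1}$. Consequently,
$$\Delta_i=\gamma(x_i)-\gamma(y_i)\le2\kappa\bar h\epsilon_{i-1}x_i .$$
On every path, $\Delta_i\le\kappa\bar hx_i$. Also $x\psi'(x)\le\psi(x)$, and $\mathbb EM_i\le\Psi$ by Lemma 3.1. Thus

$$\Lambda\le\kappa\sum_{i<j}\frac{\bar hw_i}{L_i}\Big(2\epsilon_{i-1}\Psi+\mathbb E[M_i;\mathcal G^c]\Big). \tag{17}$$

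The weights $\bar hw_i/L_i$ sum to at most $\ln(L_1/L_j)=O(\ln T)$. For $i\le T/2$ we have $L_i\ge hT/2$, so each weight is $O(1/T)$. The corresponding errors $\epsilon_{i-1}$ sum to $O(\sqrt{T\ln T})$. For $i>T/2$ we have $\epsilon_{i-1}=O(\sqrt{\ln T/T})$. The first part of (17) is therefore $O(\Psi T^{-1/2}\ln^{3/2}T)$.

For the second part, note that $C_i\le\beta+(u+\lambda)\sum_{t<i}w_td_t$ and $\beta\le\Psi$. Together with (16), this gives $(\mathbb EM_i^2)^{1/2}=O(\Psi+T)$. By the Cauchy–Schwarz inequality,
$$\mathbb E[C_i;\mathcal G^c]\le\mathbb E[M_i;\mathcal G^c]=O\big((\Psi+T)/T^2\big).$$
Hence $\Lambda=O(1+\Psi T^{-1/2}\ln^{3/2}T)$.

For $n\ge j$, Lemma 3.2 gives $W_n\ge C_j-O(1)$ on $\mathcal G$, and safety gives $W_n\ge0$ elsewhere. Applying the first claim of Lemma 3.2, we obtain
$$\mathbb EW_n\ge\Psi-O\big(1+\Psi T^{-1/2}\ln^{3/2}T\big).$$
Subtracting the slack of the no-stock strategy and using Theorem 3.1 completes the proof. □
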